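# A Short Proof That Local Minima Are Global in Shotgun Team Deception with Success Threshold Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team can hide a shared task from a supervisor by spreading its deviations across its members. Probine, Karabag, and Topcu model this setting with finite Markov decision processes. They minimize the largest Kullback-Leibler divergence in the team, subject to a lower bound on the probability that some agent succeeds. Their main theorem says that every local minimum of the resulting non-convex program is global. We give a shorter proof for all success thresholds below one, with the usual convention that a local minimum has finite cost. Each agent moves toward a better solution at its own explicit speed, and Bernoulli's inequality shows that the team stays feasible. We then show that the statement is false at threshold one, and we determine the local minima at that threshold.

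## 1 Introduction

Agents under supervision can pursue a hidden goal only while their behavior resembles the behavior they were assigned. In the shotgun approach of Probine, Karabag, and Topcu [7], the agents act independently, and the team succeeds if any one of them reaches its target. A planner requires success with probability at least $\nu_{\mathcal A}$ and minimizes the deviation of the most conspicuous agent.

The success requirement bounds a product of failure probabilities from above, so the feasible set need not be convex. Theorem 1 of [7] states that local minima are nevertheless global. The obstacle to a proof is that the segment from a feasible point to a better feasible point may leave the feasible set immediately.

We avoid this obstacle by changing the direction of the segment. The objective is a maximum over agents, so it decreases whenever each agent covers some positive fraction of the distance to the better point. These fractions need not be equal. We make each one proportional to the ratio of the agent's old and new failure probabilities, after raising both to at least $1-\nu_{\mathcal A}$. Feasibility then follows from one line of algebra.

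This argument proves the theorem for every $\nu_{\mathcal A}\in[0,1)$. The formulation in [7] also admits $\nu_{\mathcal A}\ge1$. Thresholds above one are infeasible, and we give a counterexample at $\nu_{\mathcal A}=1$. Our proof therefore covers every threshold at which the theorem is true and not vacuous.

### 1.1 Related Work

We draw on two areas, deceptive policy synthesis and generalized convexity.

**Deceptive Policy Synthesis.** Karabag, Ornik, and Topcu [6] express single-agent deception as a convex program in occupancy measures. The team problem and the local-global theorem are due to [7], which contains the only earlier proof we know. That proof compares a sub-optimal point with a global minimizer in three situations. If the success constraint is slack, it moves along the segment and invokes continuity. If the constraint is tight and the two points have the same individual success probabilities, it again uses the segment. Otherwise, it first moves one agent to create slack and then applies the first argument at the perturbed point.

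We retain from [7] the use of agent-by-agent convex combinations. In contrast to [7], we treat all three situations with one formula. We need no intermediate point, no continuity argument for the constraint, and no existence result for minimizers.

**Generalized Convexity.** Replacing segments by other arcs [1] or other directions [5] is a classical way to obtain global optimality. Convexifying changes of variables serve the same purpose, and [4] gives a recent treatment. Our speeds are suggested by the Charnes-Cooper substitution from fractional programming [2]. The proof uses no theorem from these works.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1[\cdot]$ for indicators. For $u,v\ge0$, let $h(u,v)=u\log(u/v)$, where $h(0,v)=0$, and $h(u,0)=\infty$ if $u>0$.

**Two Inequalities.** The log-sum inequality [3, Theorem 2.7.1] states that $h(\sum_k u_k,\sum_k v_k)\le\sum_k h(u_k,v_k)$ for finite non-negative sequences. We use Bernoulli's inequality in the form

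$$1-t(r-1)\le r^{-t}\qquad (r>0,\ t\ge0). \tag{1}$$

It says that the convex function $r\mapsto r^{-t}$ lies above its tangent at $r=1$.

**Markov Decision Processes.** A Markov decision process (MDP) has a finite state set $S$, finite action sets $A(s)$, transition probabilities $P(s,a,q)$, and an initial state $s_0$. A stationary policy $\pi$ induces a Markov chain with transition probabilities $\pi_{s,q}=\sum_a\pi(s,a)P(s,a,q)$. The occupancy measure $x_{s,a}$ counts the expected uses of action $a$ at state $s$. For any vector $(x_{s,a})$, we abbreviate $x_s=\sum_a x_{s,a}$ and $x_{s,q}=\sum_a x_{s,a}P(s,a,q)$.

## 3 Problem Formulation

We recall the occupancy measure program of [7].

Agent $i\in[n]$ has an MDP with state set $S_i$ and initial state $s_0^i$, a stationary reference policy $\pi^i$, and a set $R_i$ of absorbing target states. Let $D_i$ be the set of transient states of the chain induced by $\pi^i$, so that $D_i\cap R_i=\emptyset$. Let $X_i$ be the set of non-negative vectors $\mathbf x_i=(x_{s,a})_{s\in D_i,\,a\in A_i(s)}$ that satisfy the flow equations

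$$x_s=\mathbf 1[s=s_0^i]+\sum_{q\in D_i}x_{q,s}\qquad(s\in D_i). \tag{2}$$

The agent's Kullback-Leibler (KL) divergence and failure probability are

$$K_i(\mathbf x_i)=\sum_{s\in D_i}\sum_{q\in S_i}h\big(x_{s,q},\,\pi^i_{s,q}x_s\big),\qquad 
\varphi_i(\mathbf x_i)=1-\mathbf 1[s_0^i\in R_i]-\sum_{s\in D_i}\sum_{q\in R_i}x_{s,q}.$$

**Problem 1** (*Worst-Case Deceptive Policy Synthesis*, program (9) of [7]). Given $\nu_{\mathcal A}\ge0$, solve

$$\inf_{\mathbf x\in X_1\times\dots\times X_n}\ f(\mathbf x):=\max_{i\in[n]}K_i(\mathbf x_i)
\qquad\text{subject to}\qquad \prod_{i=1}^n\varphi_i(\mathbf x_i)\le1-\nu_{\mathcal A}. \tag{3}$$

A *local minimum* is a feasible point $\mathbf x$ with $f(\mathbf x)<\infty$ such that $f(\mathbf z)\ge f(\mathbf x)$ for all feasible $\mathbf z$ near $\mathbf x$. Finiteness is the usual convention for extended-valued objectives. Without it, every feasible point of infinite cost would qualify trivially, because such points form a relatively open set.

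We need only the following standard facts about the model, which we verify in Section 6.1.

**Proposition 1.** *The set $X_i$ is convex. On $X_i$, the function $\varphi_i$ is affine with values in $[0,1]$, and the function $K_i$ is convex with minimum value $0$.*

**Running Example.** Two drones each make a single decision. From its initial state, a drone either lands, which takes it to the target, or flies on, which takes it to another absorbing state. The reference policies land with probabilities $p_1=1/4$ and $p_2=1/2$. We identify $\mathbf x_i$ with the landing probability $u_i\in[0,1]$, so

$$\varphi_i(u_i)=1-u_i,\qquad K_i(u_i)=h(u_i,p_i)+h(1-u_i,1-p_i).$$

For $\nu_{\mathcal A}=3/4$, the points $\mathbf x=(3/4,0)$ and $\mathbf y=(0,3/4)$ are feasible, with costs $\log2$ and $\log(4/3)$. At $(1-\theta)\mathbf x+\theta\mathbf y$, the team fails with probability $\frac14+\frac9{16}\theta(1-\theta)$. Thus every interior point of the segment is infeasible.

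## 4 Local Minima in Worst-Case Deceptive Policy Synthesis

For thresholds below one, a feasible descent segment exists even when the direct segment is infeasible.

**Theorem 1.** *If $0\le\nu_{\mathcal A}<1$, then all local minima of Problem 1 are global.*

Given a feasible point $\mathbf x$ and a better feasible point $\mathbf y$, we move agent $i$ from $\mathbf x_i$ toward $\mathbf y_i$ at speed $a_i/b_i$. Here $a_i$ and $b_i$ are its failure probabilities at the two points, raised to $1-\nu_{\mathcal A}$ if they are smaller. After a short time $t$, the agent fails with probability at most $a_i^{1-t}b_i^t$, and such geometric means preserve a bound on a product. Section 6.2 contains the proof.

The proof uses only the convexity of $X_i$ and $K_i$ and the fact that $\varphi_i$ is affine with values in $[0,1]$. For $\nu_{\mathcal A}<1$, it therefore also gives the extension to arbitrary convex individual costs noted in [7].

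To motivate the speeds, suppose that the failure probabilities are positive. In the Charnes-Cooper coordinates $(\mathbf x_i,1)/\varphi_i(\mathbf x_i)$, the constraint bounds a product of positive variables from below, which defines a convex set. A segment in these coordinates corresponds to a curve on which agent $i$ starts with speed $\varphi_i(\mathbf x_i)/\varphi_i(\mathbf y_i)$.

**Running Example (continued).** The two speeds are $1/4$ and $4$. At time $t\in(0,1/4]$, the team is at $(\frac34-\frac{3t}{16},\,3t)$. It fails with probability $\frac14(1+\frac{3t}4)(1-3t)<\frac14$, so the new segment is feasible.

### 4.1 On Almost-Sure Success

Theorem 1 does not extend to $\nu_{\mathcal A}=1$. At this threshold no point has slack, so the slack-creating step of [7] is also unavailable.

**Running Example (continued).** For $\nu_{\mathcal A}=1$, a point is feasible exactly when $u_1=1$ or $u_2=1$. The point $(1,1/2)$ has cost $\log4$. All nearby feasible points have $u_1=1$ and hence cost at least $\log4$, so this point is a local minimum. It is not global, since $(1/4,1)$ is feasible with cost $\log2$.

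The next result gives the correct statement at this threshold. Define

$$J(\mathbf x)=\{j\in[n]:\varphi_j(\mathbf x_j)=0\},\qquad L_j=\inf\{K_j(\mathbf y_j):\mathbf y_j\in X_j,\ \varphi_j(\mathbf y_j)=0\},$$

with $\inf\emptyset=\infty$. Thus $J(\mathbf x)$ contains the agents that succeed almost surely, and $L_j$ is the optimal cost of almost-sure success for agent $j$ alone.

**Proposition 2.** *Let $\nu_{\mathcal A}=1$. The optimal value of Problem 1 is $\min_{j\in[n]}L_j$. A feasible point $\mathbf x$ of finite cost is a local minimum if and only if $f(\mathbf x)=L_j$ for every $j\in J(\mathbf x)$.*

The counterexample does not affect the bisection guarantee in [7, Theorem 2], whose argument we recall. The lower endpoint of the search starts at $0$ and moves only to budgets $K$ for which

$$\prod_{i=1}^n\inf\{\varphi_i(\mathbf x_i):\mathbf x_i\in X_i,\ K_i(\mathbf x_i)\le K\}>1-\nu_{\mathcal A}.$$

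No feasible point has cost at most such a $K$, so the lower endpoint never exceeds the optimal value $K^*$ of (3). Once the interval is shorter than $\varepsilon$, its upper endpoint is below $K^*+\varepsilon$.

## 5 Conclusion

A worst-case objective lets the agents move at different speeds. For success thresholds below one, we used this freedom to reduce the local-global theorem of [7] to Bernoulli's inequality. At threshold one, we showed that a team can be trapped in a local minimum by relying on the wrong agent, and we characterized all local minima.

## 6 Appendix

### 6.1 Properties of the Occupancy Measure Formulation

*Proof of Proposition 1.* The set $X_i$ is a polyhedron, and $\varphi_i$ is affine and at most $1$ by definition. Summing (2) over $s\in D_i$ and cancelling the flows within $D_i$ gives

$$\sum_{s\in D_i}\sum_{q\notin D_i}x_{s,q}=\mathbf 1[s_0^i\in D_i].$$

Since $R_i$ is disjoint from $D_i$, we obtain $\varphi_i\ge1-\mathbf 1[s_0^i\in R_i]-\mathbf 1[s_0^i\in D_i]\ge0$.

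The function $h$ is positively homogeneous, and it is subadditive by the log-sum inequality. Hence $h$ is convex, and so is $K_i$. The same inequality gives $K_i(\mathbf x_i)\ge\sum_{s\in D_i}h(x_s,x_s)=0$. Finally, the occupancy measure of $\pi^i$ is finite on the transient set $D_i$ and satisfies (2). It has $x_{s,q}=\pi^i_{s,q}x_s$, so its cost is $0$. $\square$

### 6.2 Local and Global Optimality for Problem 1

*Proof of Theorem 1.* Let $c=1-\nu_{\mathcal A}\in(0,1]$, and let $\mathbf x,\mathbf y$ be feasible with $f(\mathbf y)<f(\mathbf x)<\infty$. Set

$$a_i=\max\{\varphi_i(\mathbf x_i),c\},\qquad b_i=\max\{\varphi_i(\mathbf y_i),c\},\qquad r_i=a_i/b_i\in[c,1/c].$$

We have $\prod_i a_i\le c$, since either this product is the one in (3), or one factor equals $c$ and the rest are at most $1$. Likewise, $\prod_i b_i\le c$.

For $0<t\le c$ we have $0<tr_i\le1$, so

$$\mathbf z_i=(1-tr_i)\,\mathbf x_i+tr_i\,\mathbf y_i$$

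lies in $X_i$. By (1),

$$0\le\varphi_i(\mathbf z_i)\le(1-tr_i)a_i+tr_ib_i=a_i\big(1-t(r_i-1)\big)\le a_ir_i^{-t}=a_i^{1-t}b_i^{t}.$$

Multiplying over $i$ gives $\prod_i\varphi_i(\mathbf z_i)\le c^{1-t}c^t=c$, so $\mathbf z$ is feasible. By convexity, for every $i$,

$$K_i(\mathbf z_i)\le(1-tr_i)f(\mathbf x)+tr_if(\mathbf y)<f(\mathbf x).$$

Since $\mathbf z\to\mathbf x$ as $t\to0$, the point $\mathbf x$ is not a local minimum. $\square$

*Proof of Proposition 2.* A point $\mathbf z\in X_1\times\dots\times X_n$ is feasible exactly when $J(\mathbf z)\ne\emptyset$, and $f(\mathbf z)\ge L_j$ for every $j\in J(\mathbf z)$. Conversely, given $\lambda>L_j$, choose $\mathbf y_j\in X_j$ with $\varphi_j(\mathbf y_j)=0$ and $K_j(\mathbf y_j)<\lambda$, and give every other agent a point of cost $0$. The resulting $\mathbf y$ is feasible, with $j\in J(\mathbf y)$ and $f(\mathbf y)<\lambda$. This proves the formula for the optimal value.

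Now let $\mathbf x$ be feasible with finite cost. If $f(\mathbf x)>L_j$ for some $j\in J(\mathbf x)$, construct $\mathbf y$ as above with $\lambda=f(\mathbf x)$. The function $\varphi_j$ vanishes along the segment from $\mathbf x$ to $\mathbf y$, so the segment is feasible. By convexity, all its points other than $\mathbf x$ have cost below $f(\mathbf x)$. Hence $\mathbf x$ is not a local minimum.

Otherwise, $f(\mathbf x)=L_j$ for every $j\in J(\mathbf x)$. Positive failure probabilities remain positive near $\mathbf x$, so each nearby feasible $\mathbf z$ satisfies $\emptyset\ne J(\mathbf z)\subseteq J(\mathbf x)$. Any $j\in J(\mathbf z)$ then gives $f(\mathbf z)\ge L_j=f(\mathbf x)$, so $\mathbf x$ is a local minimum. $\square$
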